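# Accelerating Edgewise Descent over Time-varying Networks: Randomization Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Wu equip the Fenchel dual gradient method with Anderson acceleration and a safe-guard under which every exchange between two neighbors lowers their joint dual cost. The resulting dual rate, $O(1/k)$, is that of the unaccelerated method. This paper asks whether any method with this edgewise descent property can be faster on a time-varying network. The answer depends on whether the method is randomized. On $B$-connected networks with a fixed number $n\ge4$ of nodes, the best worst-case dual error of deterministic methods is $\Theta(B/k)$, even if they know all objective functions in advance. For randomized methods it is $\Theta(B^2/k^2)$ up to logarithmic factors, uniformly in the dimension. We attain the latter rate with a distributed algorithm that knows nothing about future links.

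## 1 Introduction

In economic dispatch, load balancing, and the dual form of consensus optimization, the nodes of a network share a fixed amount of a resource and minimize the sum of their costs. A natural rule lets two neighbors exchange some of the resource only if this does not raise their joint cost. The rule can be checked on the link itself, and it keeps the allocation feasible and the total cost non-increasing however the network changes. We call methods that obey it *edgewise descent methods*.

This class contains the center-free and gradient balancing methods [3, 4], random pairwise descent [5], pairwise equalizing [6], and the Fenchel dual gradient method (FDGM) [2]. For smooth convex costs on time-varying networks, the known worst-case bounds in the class are of order $1/k$ [2, 4]. Liu and Wu [1] recently applied Anderson acceleration to the two-node subproblems of FDGM. Their safe-guard keeps the resulting method, FDGM-AA, in the class, and its guarantee is again $O(1/k)$. Accelerated dual methods exist for fixed, randomly activated, and time-varying networks [7, 8, 9], but their momentum steps may raise the cost of a pair. Successive over-relaxation [10] combines descent with acceleration for certain quadratic problems and a prescribed order of updates.

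It is therefore natural to ask whether a better local solver, or a more permissive safe-guard, could yield a rate of order $1/k^2$. There are two obstacles. First, acceleration needs steps much longer than gradient steps, which edgewise descent may permit only after large disagreements between neighbors have been built up. Second, the method does not choose the links, so a disagreement may be unusable when the next graph arrives.

Our contributions are the following.

1. We construct a randomized edgewise descent method with dual error $\tilde O(B^2/k^2)$ and primal error $\tilde O(B/k)$ under the assumptions of [1], with constants independent of the dimension. A variant evaluates dual gradients only at its iterates, at the price of a polynomial dependence on the dimension.
2. We prove that this dual rate is optimal up to logarithms, and that every deterministic edgewise descent method has worst-case error $\Omega(B/k)$. Hence no deterministic redesign of FDGM-AA that retains edgewise descent improves its order in $k$.

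Several ingredients come from earlier work. Moving along one line at a time, with probabilities proportional to directional derivatives so that probability fluxes balance, is the mechanism of event-chain Monte Carlo [11, 12]. The variant uses the exponential time steps of [8] and an energy of the form in [13]. Reordering a path according to the loads is a known device for lower bounds in dynamic load balancing [14].

Section 2 states the problem and Section 3 develops the algorithms. Sections 4 and 5 give the upper and lower bounds, and Section 6 concludes. The main proofs are in the appendices.

**Notations and definitions:** Norms are Euclidean, $e_i$ is the $i$th unit vector of $\mathbb R^n$, and $\otimes$ is the Kronecker product. We write $a^+=\max\{a,0\}$ and $a^-=(-a)^+$, and $\mathbb 1$ denotes a zero-one indicator. A function is $L$-smooth if its gradient is $L$-Lipschitz. The symbol $\tilde O$ hides logarithmic factors, and $C_n$ denotes constants that depend only on $n$.

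## 2 Consensus Optimization and Preliminaries

### 2.1 Consensus optimization on time-varying networks

The nodes $\mathcal V=\{1,\dots,n\}$, $n\ge2$, minimize $F(\mathbf x)=\sum_i f_i(x_i)$ subject to $x_1=\dots=x_n\in\mathbb R^d$. At iteration $k$ they communicate over an undirected graph $(\mathcal V,\mathcal E^k)$, in which node $i$ has neighbor set $\mathcal N_i^k$. We use the assumptions of [1].

**Assumption 1.** Every $f_i:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is closed and $(1/L)$-strongly convex, and $\bigcap_i\operatorname{dom}f_i$ has an interior point.

**Assumption 2.** The union of any $B$ consecutive graphs is connected.

We call the iterations $\ell B,\dots,(\ell+1)B-1$ a *block*. The graph sequence is arbitrary and is not known in advance. It is fixed independently of the random choices of the method.

### 2.2 Preliminaries

#### 2.2.1 The Fenchel dual

Let $d_i$ be the conjugate of $f_i$, which is convex and $L$-smooth. The dual problem is to minimize
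$$D(\mathbf w)=\sum_i d_i(w_i)\quad\text{over}\quad S=\Big\{\mathbf w:\sum_i w_i=0\Big\}.$$
Let $\mathbf w^\star$ be a minimizer, let $\Delta(\mathbf w)=D(\mathbf w)-D(\mathbf w^\star)$, and let $P$ be the orthogonal projection onto $S$. For an initial point $\mathbf w^0\in S$, the set $S_0=\{\mathbf w\in S:D(\mathbf w)\le D(\mathbf w^0)\}$ is compact [2]. Let $R$ be an upper bound on its diameter. For $\mathbf w\in S_0$, the primal estimate $\mathbf x=\nabla D(\mathbf w)$ satisfies [1, Appendix B]
$$\|\mathbf x-\mathbf x^\star\|\le\sqrt{2L\Delta(\mathbf w)},\qquad |F(\mathbf x)-F^\star|\le(R+\|\mathbf w^0\|)\sqrt{2L\Delta(\mathbf w)}.\tag{1}$$

Replacing $d_i(w)$ by $d_i(Rw)/(LR^2)$ reduces the problem to $L=R=1$. **We use this normalization in Section 3 and in the appendices.** Smoothness then gives
$$\|\mathbf w-\mathbf w^\star\|\le1,\qquad \|P\nabla D(\mathbf w)\|^2\le2\Delta(\mathbf w)\le1\qquad(\mathbf w\in S_0).\tag{2}$$

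#### 2.2.2 Edgewise descent methods

An *edgewise descent method* generates iterates
$$w_i^{k+1}=w_i^k+\sum_{j\in\mathcal N_i^k}h_{ij}^kq_{ij}^k,$$
where $q_{ij}^k=-q_{ji}^k$, $h_{ij}^k=h_{ji}^k\ge0$, $\sum_jh_{ij}^k\le1$, and
$$d_i(w_i^k+q_{ij}^k)+d_j(w_j^k-q_{ij}^k)\le d_i(w_i^k)+d_j(w_j^k).\tag{3}$$
By convexity, $D(\mathbf w^k)$ is non-increasing, and $\mathbf w^k\in S_0$.

The choices at iteration $k$ may depend on all problem data, on the horizon, and on $\mathcal E^0,\dots,\mathcal E^k$. A randomized method may also use a random seed. Our lower bounds hold in this generality.

Our algorithms need much less. The nodes know their labels, the numbers $n,B,L,R$, and a common seed. They send $O(d)$ numbers per link and iteration, apart from an exact line search carried out by the two ends of a link.

FDGM is the case $q_{ij}^k=-\beta(\nabla d_i(w_i^k)-\nabla d_j(w_j^k))$, and FDGM-AA belongs to the class by [1, Lemma 1]. With $h_{ij}^k=1/n$ and $\beta=1/(2L)$, FDGM satisfies [2, Theorem 2]
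$$\Delta(\mathbf w^k)\le C_n\,BLR^2/\lfloor k/B\rfloor\qquad(k\ge B).\tag{4}$$

## 3 Algorithm Development

Both algorithms repeat a *trading cycle*, which tries to move $\mathbf w$ toward a point $\mathbf z\in S$. The cycle splits $\mathbf z-\mathbf w$ into virtual flows over whichever links appear. It then executes at most one of them, overshooting the two-node minimizer when this is compatible with descent.

### 3.1 The trading cycle

Fix $T\ge4$ and a nonempty orthonormal set $\mathcal U\subset\mathbb R^d$ whose span contains every $z_i-w_i$. Define
$$W=\lceil16n^3\ln T\rceil,\qquad J=\binom n2|\mathcal U|,\qquad M=\frac{WJ}{n},\qquad\delta=T^{-4}.\tag{5}$$
Note that $M\ge64J\ln T$. For $\kappa>0$, the procedure $\mathrm{Cycle}(\mathbf z,\kappa)$ lasts $W$ blocks and consists of four steps.

**Step 1: thinning.** In each block, a link is *used* only at the first iteration at which it is present. The used links of a block still form a connected graph.

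**Step 2: virtual routing.** The nodes set $\mathbf b=\mathbf z-\mathbf w$ and, at each iteration, perform
$$b_i\leftarrow b_i-\frac1{2n}\sum_{j:\ \{i,j\}\text{ used}}(b_i-b_j).\tag{6}$$
Let $\Phi$ be the linear map obtained by applying (6) throughout the cycle.

We use [15, Lemma 5]. It concerns doubly stochastic matrices with positive diagonals and positive entries at least $\eta$, and states that a block with connected union multiplies the squared norm of a zero-sum vector by at most $1-\eta/(2n^2)$. Taking $\eta=1/(2n)$ gives
$$\|\Phi\mathbf b\|\le T^{-2}\|\mathbf b\|\qquad(\mathbf b\in S).\tag{7}$$

An *offer* $a$ consists of a block of the cycle, a pair $i<j$, and a vector $u\in\mathcal U$. Its direction is $\mathbf u_a=(e_i-e_j)\otimes u$. Its size is $v_a=\frac12\langle b_i-b_j,u\rangle$, evaluated just before $\{i,j\}$ is used in that block. If the link does not appear in the block, then $v_a=0$. Summing (6) over the cycle yields
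$$\frac1n\sum_a v_a\mathbf u_a=(I-\Phi)(\mathbf z-\mathbf w).\tag{8}$$

**Step 3: sampling.** At the start of the cycle, the seed selects one of the $WJ$ offers uniformly. When the link of this offer $a$ is used in its block, the two ends proceed to Step 4 with probability
$$\min\big\{1,\ \kappa M\big(v_a\langle\nabla D(\mathbf w),\mathbf u_a\rangle\big)^-\big\}.\tag{9}$$
This quantity is local, since $\langle\nabla D(\mathbf w),\mathbf u_a\rangle=\langle\nabla d_i(w_i)-\nabla d_j(w_j),u\rangle$.

**Step 4: a safe-guarded trade.** Draw independent uniform variables $\zeta\in[0,1]$ and $\xi\in[\delta,2\delta]$. Among the numbers $q$ between $0$ and $\zeta v_a$ that satisfy
$$d_i(w_i+qu)+d_j(w_j-qu)\le d_i(w_i)+d_j(w_j)-\xi,\tag{10}$$
take the one of largest modulus and set $\mathbf w\leftarrow\mathbf w+q\mathbf u_a$. If there is none, do nothing.

A cycle thus obeys (3), with weight one on the trading link and zero elsewhere. A single trade may gain only $\delta$, so we analyze the distribution of the iterate instead of the decrease per step.

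Number the $J$ directions as $\mathbf u_1,\dots,\mathbf u_J$ and fix a base point $\bar{\mathbf w}\in S_0$. We record the cumulative trades in a vector $t\in\mathbb R^J$ and write
$$\mathbf w(t)=\bar{\mathbf w}+\sum_{j=1}^Jt_j\mathbf u_j,\qquad\phi(t)=\Delta(\mathbf w(t)),\qquad\mathcal K_\alpha=\{t:\mathbf w(t)\in S_0,\ \phi(t)\le\alpha\}.$$
Let $\nu$ be the $J$-fold product of the measure on $\mathbb R$ that consists of Lebesgue measure and an atom of mass $T^{-6}$ at $0$. The atoms accommodate the deterministic start $t=0$.

**Lemma 1.** *Suppose that Assumptions 1 and 2 hold. Let $\mathbf z\in S$ satisfy $z_i-\bar w_i\in\operatorname{span}\mathcal U$ for all $i$, and let*
$$\|\mathbf z-\mathbf w^\star\|\le4,\qquad0<\tau\le T^2/20,\qquad5\kappa M\sqrt{2\alpha}\le1.$$
*If a finite measure has $\nu$-density at most $e^{-\tau\phi}\mathbb 1_{\mathcal K_\alpha}$, then its image under $\mathrm{Cycle}(\mathbf z,\kappa)$ has $\nu$-density at most*
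$$\Big[1+\kappa\Big(\langle\nabla D(\mathbf w(t)),\mathbf z-\mathbf w(t)\rangle+\frac{3M}{\tau}\Big)\Big]e^{-\tau\phi(t)}\,\mathbb 1_{\mathcal K_\alpha}(t).\tag{11}$$

**Proof:** See Appendix A. $\square$

By convexity, the inner product in (11) is at most $D(\mathbf z)-D(\mathbf w(t))$. The density bound therefore contracts wherever the iterate is appreciably worse than $\mathbf z$. Moreover, (11) does not involve the graphs, so it can be iterated while they change.

### 3.2 Main algorithms

The first algorithm computes a target without moving $\mathbf w$, and then trades toward it. By Assumption 2, forwarding delivers a vector from one node to all nodes within $n-1$ blocks. Hence $n^2$ blocks suffice to share one vector per node, and in particular to compute $P\nabla D$ at any point.

**Algorithm 1** (accuracy $\varepsilon=2^{-m}$, with an integer $m\ge2$)

1. Run $\lceil2/\sqrt\varepsilon\,\rceil$ steps of Nesterov's method [16] for $D$ on $S$, on an auxiliary variable started at $\mathbf w^0$. Call the result $\mathbf z$.
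2. Share the vectors $z_i-w_i^0$ and compute a common orthonormal basis $\mathcal U$ of their span. Stop if they all vanish. Set $T=(5n)^5/\varepsilon$.
3. For $\alpha=\frac12,\frac14,\dots,2\varepsilon$, run $\mathrm{Cycle}\big(\mathbf z,\,1/(8M\sqrt\alpha)\big)$ exactly $H_\alpha=\lceil1600M^2/\sqrt\alpha\,\rceil$ times.

After $r$ steps, Nesterov's method has error at most $2\|\mathbf w^0-\mathbf w^\star\|^2/r^2$. Thus $\Delta(\mathbf z)\le\varepsilon/2$.

Algorithm 1 isolates the cost of steering the allocation by edgewise descent. The second algorithm needs no precomputed target. Like FDGM-AA, it evaluates $\nabla D$ only at its iterates.

**Algorithm 2** ($H\ge1$ rounds)

1. Let $\mathcal U$ be the standard basis of $\mathbb R^d$, and set
$$T=4H,\qquad\Gamma=18M\ln T,\qquad\theta=\frac1{256M^2\Gamma},\qquad\gamma=\frac{8\theta}{\Gamma}.$$
2. From the seed, draw $s$ uniformly from $[1,2]$ and, independently, $\mathbf z-\mathbf w^0$ uniformly from the unit ball of $S$.
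3. Repeat $H$ times:
   - (a) Run $\mathrm{Cycle}(\mathbf z,2\theta s)$.
   - (b) Apply (6) to $\mathbf x=\nabla D(\mathbf w)$ for $W$ further blocks, obtaining $\Phi'\mathbf x$. Set $\mathbf y=\mathbf x-\Phi'\mathbf x$.
   - (c) Let $s'$ be $s$ plus an independent exponential variable of mean one. Set $\mathbf z\leftarrow\mathbf z-\gamma(s'^2-s^2)\mathbf y$ and $s\leftarrow s'$.

## 4 Convergence Analysis

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. Algorithm 1 is an edgewise descent method that stops after*
$$O\big(n^{13}B\,\varepsilon^{-1/2}\ln^3(n/\varepsilon)\big)$$
*iterations, where the implied constant is absolute. With probability at least $1-\varepsilon$, its last iterate satisfies $\Delta(\mathbf w)\le\varepsilon LR^2$. In particular, $\mathbb E\,\Delta(\mathbf w)\le2\varepsilon LR^2$.*

**Proof:** See Appendix B. $\square$

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. Algorithm 2 is an edgewise descent method. After its $k=2WBH$ iterations,*
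$$\mathbb E\,\Delta(\mathbf w^k)\le(66\,WM\Gamma)^2\,\frac{B^2LR^2}{k^2},$$
*and $WM\Gamma=O\big(n^{11}d^2\ln^4(4H)\big)$.*

**Proof:** See Appendix C. $\square$

By (1), both algorithms have expected primal errors $\|\mathbf x-\mathbf x^\star\|$ and $|F(\mathbf x)-F^\star|$ of order $\tilde O(1/k)$, compared with $O(1/\sqrt k)$ in [1, 2]. We have not optimized the powers of $n$.

## 5 Lower Bounds

The hard instances are scalar. They consist of identical quadratic objectives, with an interval constraint at two of the nodes.

**Theorem 3.** *Let $n\ge4$, let $B,N\ge1$ be integers, and let $L,R>0$. For each statement below there is an instance with $d=1$, satisfying Assumption 1 and $\operatorname{diam}S_0\le R$, on which it holds.*

*(i) For every deterministic edgewise descent method, some graph sequence satisfying Assumption 2 gives*
$$\Delta(\mathbf w^{NB})\ge\frac{LR^2}{180N}.$$

*(ii) There is a graph sequence satisfying Assumption 2 on which every run of every edgewise descent method has*
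$$\Delta(\mathbf w^{NB})\ge\frac{LR^2}{(96N)^2}.$$

**Proof:** See Appendix D. $\square$

Let $\mathrm{Err}_{\rm det}(N)$ be the infimum, over deterministic edgewise descent methods, of the worst-case value of $\Delta(\mathbf w^{NB})$. The worst case ranges over all dimensions, instances, and graph sequences with given $n,B,L,R$. Define $\mathrm{Err}_{\rm ran}(N)$ in the same way for randomized methods and the expected error.

**Corollary 1.** *For $n\ge4$ and $N\ge2$,*
$$\frac{LR^2}{180N}\le\mathrm{Err}_{\rm det}(N)\le C_n\frac{LR^2}{N},\qquad\frac{LR^2}{(96N)^2}\le\mathrm{Err}_{\rm ran}(N)\le C_n\frac{LR^2\ln^6N}{N^2}.$$

**Proof:** The lower bounds are Theorem 3. Since $\Delta\le LR^2/2$ on $S_0$, it suffices to prove the upper bounds for $N$ larger than a constant depending on $n$. The randomized bound follows from Theorem 1 with $\varepsilon$ of order $C_nN^{-2}\ln^6N$.

For the deterministic bound, run FDGM on the used links of Step 1 and delete the iterations with no used link. Each block retains between $1$ and $\binom n2$ iterations, so the remaining sequence satisfies Assumption 2 with $n^2$ in place of $B$. The first $N$ blocks contain at least $N$ of its iterations, and (4) applies. $\square$

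**Remark 1.** The proof of Theorem 3(i) also applies to randomized methods if the network may react to the current iterate. The independence between the graph sequence and the seed in Theorems 1 and 2 therefore cannot be dropped.

## 6 Conclusion

We have determined, up to logarithms, the best worst-case rate compatible with edgewise descent on time-varying networks of fixed size. It is $B/k$ for deterministic methods and $B^2/k^2$ for randomized ones. Our algorithms use exact line searches and have large constants, and we make no claim about their practical speed. The optimal dependence on $n$, and whether the logarithms are needed, remain open.

## Appendix A: Proof of Lemma 1

Trades decrease $\phi$, so they do not leave $\mathcal K_\alpha$. The size of an offer has the form
$$v_a(t)=\tfrac12\langle\mathbf u_a,\Phi_a(\mathbf z-\mathbf w(t))\rangle,$$
where $\Phi_a$ is zero or a partial product of the maps (6). The map $\Phi_a$ has norm at most one, and it does not depend on $t$ because the graph sequence is fixed. Since $\|\mathbf u_a\|^2=2$, the function $v_a$ is $1$-Lipschitz and $\phi$ is $2$-smooth along the coordinate axis that belongs to $a$.

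Write $\partial_a\phi=\langle\nabla D(\mathbf w(t)),\mathbf u_a\rangle$. On $\mathcal K_\alpha$ we have $\|\mathbf z-\mathbf w(t)\|\le5$, and (2) gives
$$|v_a|\le5/\sqrt2,\qquad|\partial_a\phi|\le2\sqrt\phi\le\sqrt2,\qquad|v_a\partial_a\phi|\le5\sqrt{2\phi}\le5.\tag{12}$$
Thus the minimum in (9) equals its second argument, and Step 4 is run for offer $a$ with probability $(\kappa/n)(v_a\partial_a\phi)^-$.

Fix $a$ and a line parallel to its axis, with coordinate $\sigma$. Let $\psi(\sigma)$ and $v(\sigma)$ be the restrictions of $\phi$ and $v_a$ to this line. For a starting point $\sigma$ in $\mathcal K_\alpha$, define
$$Q(\sigma,A)=(v\psi')^-(\sigma)\cdot\Pr(\text{Step 4 makes a trade that ends in }A).$$

**Part 1: outflow.** We claim that
$$Q(\sigma,\mathbb R)\ge(v\psi')^-(\sigma)-10T^{-2}.\tag{13}$$
We may assume $v(\sigma)\psi'(\sigma)<0$. Put $g=|\psi'(\sigma)|$. If $g^2<8\delta$, then $(v\psi')^-\le10\sqrt\delta=10T^{-2}$ by (12), and (13) is trivial.

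Otherwise, a downhill step of length $q_0=4\delta/g$ changes $\psi$ by at most $-gq_0+q_0^2\le-2\delta$, so it satisfies (10). A trade therefore occurs whenever $\zeta|v|\ge q_0$. Hence $Q(\sigma,\mathbb R)\ge g|v|-gq_0=g|v|-4\delta$, which implies (13).

**Part 2: the landing density.** Suppose that $v(\sigma)>0>\psi'(\sigma)$. Almost surely, a landing point $\sigma'$ satisfies
$$\sigma<\sigma'<\sigma+v(\sigma),\qquad\eta:=\psi(\sigma)-\psi(\sigma')>0.$$
The Lipschitz property of $v$ then gives
$$0<v(\sigma)-(\sigma'-\sigma)\le v(\sigma').\tag{14}$$

A trade can end in two ways.

- The point $\sigma+\zeta v(\sigma)$ passes the test (10) and is the landing point. This contributes a Lebesgue density of at most $1/v(\sigma)$.
- The landing point is the right end of the interval $\{\psi\le\psi(\sigma)-\xi\}$, and it lies to the left of $\sigma+\zeta v(\sigma)$. Except for at most one value of $\xi$, it is the solution of $\eta=\xi$ on the branch where $\psi'>0$. This contributes the density
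$$\frac{\psi'(\sigma')^+}{\delta}\,\mathbb 1\{\delta\le\eta\le2\delta\}\cdot\frac{v(\sigma)-(\sigma'-\sigma)}{v(\sigma)}.$$

Multiply these densities by $v(\sigma)|\psi'(\sigma)|$ and use (14). The case $v(\sigma)<0<\psi'(\sigma)$ is symmetric. In all cases, $Q(\sigma,\cdot)$ has a Lebesgue density satisfying
$$Q(\sigma,\sigma')\le|\psi'(\sigma)|\;\mathbb 1\{v(\sigma')\psi'(\sigma)<0\}\Big[\mathbb 1\{\eta>0\}+\frac{(v\psi')^+(\sigma')}{\delta}\mathbb 1\{\delta\le\eta\le2\delta\}\Big].\tag{15}$$

**Part 3: inflow.** Fix $\sigma'$ in $\mathcal K_\alpha$. By convexity, $\{\sigma:v(\sigma')\psi'(\sigma)<0\}$ is an interval on which $\psi$ is strictly monotone. Substituting $\eta$ for $\sigma$ in (15) gives
$$\int_{\mathcal K_\alpha}e^{-\tau\psi(\sigma)}Q(\sigma,\sigma')\,d\sigma\le e^{-\tau\psi(\sigma')}\Big[\frac1\tau+(v\psi')^+(\sigma')\Big].\tag{16}$$
By (12) and (15), the atom at $\sigma=0$ adds at most
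$$T^{-6}\sqrt2\,(1+5T^4)\,e^{-\tau\psi(\sigma')}\le9T^{-2}e^{-\tau\psi(\sigma')}.\tag{17}$$
Lebesgue measure on the line is dominated by the corresponding factor of $\nu$. By Fubini's theorem, the mass moved by offer $a$ therefore has $\nu$-density at most $\kappa/n$ times the sum of (16) and (17).

**Part 4: summation.** Bound the mass that does not move by (13), and add the moved mass. Since $19T^{-2}\le1/\tau$, the new density on $\mathcal K_\alpha$ is at most
$$e^{-\tau\phi}\Big[1+\frac\kappa n\sum_a\Big(v_a\partial_a\phi+\frac2\tau\Big)\Big]=e^{-\tau\phi}\Big[1+\kappa\Big(\langle\nabla D(\mathbf w),(I-\Phi)(\mathbf z-\mathbf w)\rangle+\frac{2M}\tau\Big)\Big],$$
where the equality uses (8). Finally, $\Phi$ maps $S$ into $S$, so (2) and (7) give
$$|\langle\nabla D(\mathbf w),\Phi(\mathbf z-\mathbf w)\rangle|\le5T^{-2}\le M/\tau.$$
This proves (11). $\square$

## Appendix B: Proof of Theorem 1

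If $\Delta(\mathbf w^0)\le\varepsilon$, the error bound follows from descent. Otherwise $\mathbf z\in S_0$, so $\|\mathbf z-\mathbf w^\star\|\le1$. Since $|\mathcal U|\le n$ and $\varepsilon T=3125n^5$,
$$M\le9n^5\ln T\le\varepsilon T^2/240,\qquad\text{and hence}\qquad8H_\alpha+1\le T^4.\tag{18}$$

**Part 1: one stage.** Consider the stage with parameter $\alpha\ge2\varepsilon$. Condition on its starting point $\bar{\mathbf w}$, and suppose that $\Delta(\bar{\mathbf w})\le\alpha$. We say that the stage *fails* if it ends with $\Delta>\alpha/2$. By descent, a failing run stays in $\{\phi>\alpha/2\}$ throughout the stage.

Put $\tau=24M/\alpha$ and $\kappa=1/(8M\sqrt\alpha)$. By (18), the hypotheses of Lemma 1 hold. On $\{\phi>\alpha/2\}$, convexity gives
$$\langle\nabla D(\mathbf w),\mathbf z-\mathbf w\rangle\le\varepsilon/2-\alpha/2\le-\alpha/4.$$
On this set, the bracket in (11) is therefore at most $1-\kappa\alpha/8=1-\sqrt\alpha/(64M)$.

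The initial law is the unit mass at $t=0$. Its $\nu$-density is at most $T^{6J}e^{24M}e^{-\tau\phi}\mathbb 1_{\mathcal K_\alpha}$. Apply Lemma 1 to each cycle, discarding after each one the mass in $\{\phi\le\alpha/2\}$. The mass that remains after $H_\alpha$ cycles has density at most
$$T^{6J}e^{24M}\exp\Big(-\frac{H_\alpha\sqrt\alpha}{64M}\Big)\le T^{6J}e^{-M}.$$
By (12), this mass lies in $[-4H_\alpha,4H_\alpha]^J$, whose $\nu$-measure is at most $T^{4J}$ by (18). Since $M\ge64J\ln T$, the stage fails with probability at most $T^{-54}$.

**Part 2: all stages.** By (2), the first stage starts with $\Delta\le1/2$. There are fewer than $T$ stages, so with probability at least $1-T^{-53}\ge1-\varepsilon$ none of them fails. In that case the final error is at most $\varepsilon$. It is always at most $1/2$, which gives the bound in expectation.

Lines 1 and 2 of the algorithm take $O(n^2/\sqrt\varepsilon)$ blocks. Line 3 takes
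$$W\sum_\alpha H_\alpha=O\big(WM^2/\sqrt\varepsilon\big)=O\big(n^{13}\varepsilon^{-1/2}\ln^3T\big)$$
blocks, and $\ln T=O(\ln(n/\varepsilon))$. $\square$

## Appendix C: Proof of Theorem 2

Take $\bar{\mathbf w}=\mathbf w^0$. On the states $(s,t,\mathbf z)\in\mathbb R\times\mathbb R^J\times S$, define
$$V=\theta s^2\phi(t)+\frac\Gamma{16}\|\mathbf z-\mathbf w^\star\|^2,\qquad\rho=s^{7M}e^{-V},\qquad\Omega=\{1\le s\le T,\ \mathbf w(t)\in S_0,\ V\le\Gamma\}.$$
Densities refer to the measure $ds\,\nu(dt)\,d\mathbf z$. We discard a run when it leaves $\Omega$.

Initially $V\le2\theta+\Gamma/4\le\Gamma/2$. The initial density is thus at most $A\rho\mathbb 1_\Omega$, where $A=T^{6J}e^{\Gamma/2}/\omega$ and $\omega$ is the volume of the unit ball of $S$. We show that each round preserves this bound and discards little mass.

**Part 1: the trade.** For fixed $(s,\mathbf z)$, a nonempty section of $\Omega$ is a set $\mathcal K_\alpha$ with $\alpha\le\Gamma/(\theta s^2)$, and $\|\mathbf z-\mathbf w^\star\|\le4$. Put $\tau=\theta s^2$ and $\kappa=2\theta s$. Then $\tau\le T^2/20$ and
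$$5\kappa M\sqrt{2\alpha}\le10\sqrt2\,M\sqrt{\theta\Gamma}<1.$$
By Lemma 1, the density after line 3(a) is at most
$$A\rho\,\big[1+2\theta s\langle\mathbf x,\mathbf z-\mathbf w\rangle+6M/s\big]\mathbb 1_\Omega,\qquad\mathbf x=\nabla D(\mathbf w(t)).\tag{19}$$
No mass leaves $\Omega$ in this step.

**Part 2: the update of $(s,\mathbf z)$.** The map $\Phi'$ fixes $S^\perp$ pointwise and preserves $S$. By (2) and (7), $\mathbf y\in S$ and $\|\mathbf y-P\mathbf x\|\le T^{-2}$.

For fixed $t$, change variables to $\hat{\mathbf z}=\mathbf z+\gamma s^2\mathbf y$, which preserves $ds\,d\mathbf z$. Line 3(c) changes $s$ and leaves $(t,\hat{\mathbf z})$ fixed. Let $\rho'$ be the derivative in $s$ at fixed $(t,\hat{\mathbf z})$. On $\Omega$,
$$\frac{\rho'}\rho=\frac{7M}s+2\theta s\big(\langle\mathbf y,\mathbf z-\mathbf w^\star\rangle-\phi\big)\ge\frac{6M}s+2\theta s\langle\mathbf x,\mathbf z-\mathbf w\rangle.$$
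The inequality uses $\phi\le\langle\mathbf x,\mathbf w-\mathbf w^\star\rangle$ and $8\theta sT^{-2}\le M/s$. Hence (19) is at most $A(\rho+\rho')\mathbb 1_\Omega$.

For fixed $(t,\hat{\mathbf z})$, the function $V$ is convex in $s^2$, so a nonempty section of $\Omega$ is an interval $[s_1,s_2]$. After the exponential increment, the density at $s\in[s_1,s_2]$ is at most
$$A\int_{s_1}^se^{r-s}\big(\rho(r)+\rho'(r)\big)\,dr\le A\rho(s).$$
The bound $A\rho\mathbb 1_\Omega$ is therefore preserved. The same integral with $s=s_2$ shows that the mass carried beyond $s_2$ is at most $A\rho(s_2)$.

**Part 3: the discarded mass.** If $s_2<T$, then $V=\Gamma$ at $s_2$, so $\rho(s_2)\le T^{7M}e^{-\Gamma}$. The reachable values of $t$ lie in $[-4H,4H]^J$, whose $\nu$-measure is at most $T^{2J}$. Moreover, $\|\hat{\mathbf z}-\mathbf w^\star\|\le4+2\gamma T^2\le T^2$ on $\Omega$, and $\dim S\le J$. In one round, exits with $s_2<T$ thus have probability at most
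$$A\,T^{7M}e^{-\Gamma}\,T^{2J}\,\omega T^{2J}=T^{10J-2M}\le T^{-M}.$$
Over all $H$ rounds, their probability is at most $T^{-2}$.

Any other exit requires $s>T$. The final value of $s$ is a number in $[1,2]$ plus $H$ independent exponential variables. By Chernoff's bound, it lies in $[H/2,T]$ except with probability at most $2e^{-H/6}\le40/H^2$.

Outside these events the final state is in $\Omega$, so $\phi\le\Gamma/(\theta s^2)\le1024M^2\Gamma^2/H^2$. Since $\phi\le1/2$ always,
$$\mathbb E\,\phi\le\frac{1024M^2\Gamma^2+21}{H^2}\le\Big(\frac{33M\Gamma}{H}\Big)^2.$$
Substituting $H=k/(2WB)$ gives the stated bound. The order of $WM\Gamma$ follows from (5) with $|\mathcal U|=d$. $\square$

## Appendix D: Proof of Theorem 3

Put $c=1/6$ and let $0<g\le c$. Every node has $f_i(x)=x^2/2$, and nodes $1$ and $n$ also have the constraint $|x|\le g$. Assumption 1 holds with $L=1$.

The *inner* nodes $2,\dots,n-1$ have $d_i(w)=w^2/2$. The function $d_1=d_n$ is nonnegative and $g$-Lipschitz. It satisfies $d_1(w)\ge g|w|-g^2/2$, with equality for $|w|\ge g$. The dual optimal value is $0$, attained at $\mathbf w=0$.

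Take $\mathbf w^0=(c,0,\dots,0,-c)$, so that $D(\mathbf w^0)=2gc-g^2$. On $S_0$,
$$|w_1|+|w_n|\le2c,\qquad\sum_{i=2}^{n-1}w_i^2\le4gc.\tag{20}$$
Hence $\operatorname{diam}S_0\le2\sqrt8\,c\le1$. Define $\Psi(\mathbf w)=\min\{w_1,-w_n\}$. Then $\Psi(\mathbf w^0)=c$ and
$$\Delta(\mathbf w)\ge2g\Psi(\mathbf w)-g^2.\tag{21}$$

At iterations divisible by $B$, the graph will be a path from node $1$ to node $n$ through all inner nodes. At all other iterations it has no links. Assumption 2 holds, and exactly $N$ of the first $NB$ iterations have links.

**Part 1: deterministic methods.** At each iteration $k$ divisible by $B$, order the inner nodes along the path by decreasing $w_i^k$. For a deterministic method, $\mathbf w^k$ is determined by the earlier graphs, so this rule defines a fixed graph sequence.

Drop the superscript $k$. Let $y_{\max}$ and $y_{\min}$ be the values at the neighbors of nodes $1$ and $n$, and put $p=n-2\ge2$. Since $\mathbf w\in S$,
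$$y_{\min}\le\frac{-w_1-w_n}{p}\le y_{\max}.$$

Suppose that node $1$ proposes to give an amount $q>0$ to its neighbor. By (3) and the Lipschitz bound on $d_1$, we have $qy_{\max}+q^2/2\le gq$, that is, $q\le2(g-y_{\max})$. The weight of the link is at most one. So either $w_1$ does not decrease, or its new value is at least
$$w_1+2y_{\max}-2g\ge\Big(1-\frac2p\Big)w_1+\frac2p(-w_n)-2g\ge\Psi(\mathbf w)-2g.$$

Likewise, if node $n$ proposes to receive $q>0$, then $q\le2(g+y_{\min})$. So either $-w_n$ does not decrease, or its new value is at least
$$-w_n-2y_{\min}-2g\ge\Big(1-\frac2p\Big)(-w_n)+\frac2p\,w_1-2g\ge\Psi(\mathbf w)-2g.$$

Therefore $\Psi(\mathbf w^{NB})\ge c-2gN$. With $g=c/(4N+1)$, inequality (21) gives
$$\Delta(\mathbf w^{NB})\ge gc=\frac1{36(4N+1)}\ge\frac1{180N}.$$

**Part 2: all methods.** Use the fixed path $1,2,\dots,n$ and take $g=c/(16N)^2$. By (3), executing any single proposal $q_{ij}^k$ in full leads from $\mathbf w^k$ to another point of $S_0$. Every link has an inner endpoint, so (20) gives $|q_{ij}^k|\le4\sqrt{gc}=c/(4N)$.

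Nodes $1$ and $n$ have one link each, so $\Psi(\mathbf w^{NB})\ge3c/4$. By (21),
$$\Delta(\mathbf w^{NB})\ge gc=(96N)^{-2}.\qquad\square$$
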